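# The Critical Horizon of Quantile Prediction Intervals under Predictive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical quantiles of rolling sums give a prediction interval for the sum of the next $m$ values of a time series observed $n$ times. Karmakar, Chudý and Wu study this interval for non-linear processes whose one-step predictive density is smooth and depends weakly on remote innovations. Assuming that the sums are non-degenerate, we determine which horizons $m\to\infty$, $m=o(n)$, these conditions support.

With $r\ge2$ moments, under short- or long-range dependence, coverage is asymptotically correct for every such process if and only if $m=O(n^{(r-1)/(r+1)})$. Beyond this threshold, coverage can tend to zero along a subsequence, and no estimator of the endpoints is consistent for every process. For tail index $1<r<2$, the same exponent is critical under long-range dependence, while under short-range dependence no growing horizon works for every process. Short-range dependence also guarantees no rate of convergence, even with Gaussian marginals and $m=2$. Both short-range rates stated by those authors for non-linear processes are therefore false. Finally, for light-tailed short-range errors and least squares with $p$ bounded, well-conditioned covariates, the exact condition is $mp=O(n^{(r-1)/(r+1)})$.

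*Keywords:* time-aggregation, predictive density, lower bound, heavy tails, long memory, least squares

## 1. Introduction

A forecaster who reports a prediction interval (p.i.) for a future total needs to know how far ahead it can be trusted. Consider the model

$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

with stationary errors and target $y_{n+1}+\dots+y_{n+m}$. Zhou et al. (2010) built p.i.'s from the empirical quantiles of rolling sums of residuals. For linear errors with short memory and finite variance, they obtained a normalized quantile error $O_{\mathbb P}(m/\sqrt n)$ when $m^3/n\to0$.

Karmakar, Chudý and Wu (manuscript, Theorem 3.1; 2022, Theorem 3.4), henceforth KCW, state the same rate for non-linear errors. They replace the linear coefficients by a dependence measure of the one-step predictive density. They treat light and heavy tails, under both short-range dependence (SRD) and long-range dependence (LRD).

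The cube root looks like an artifact of the proof. Rolling sums are subsampling statistics, and subsampling works for all block lengths $m\to\infty$, $m=o(n)$, under strong mixing (Politis and Romano, 1994). Zhang et al. (2013) and Bai and Taqqu (2017) give extensions to long memory. We show that under the conditions of KCW the cube root is nevertheless the exact threshold.

The table gives the answer in all four cases, for non-degenerate sums. Here $r$ is the number of moments or the tail index, $\gamma$ is the decay exponent of the dependence measure, and $\kappa=(r-1)/(r+1)$. Slowly varying factors are omitted.

| Case | Horizon assumed by KCW | Necessary and sufficient for correct coverage for every process |
|---|---|---|
| Light-tailed SRD | $m=o(n^{1/3})$ | $m=O(n^\kappa)$ |
| Light-tailed LRD | $m=o(n^{(2\gamma-1)/(5-2\gamma)})$ | $m=O(n^\kappa)$ |
| Heavy-tailed SRD | $m=O(n^k)$, $k<\kappa$ | no $m\to\infty$ works |
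| Heavy-tailed LRD | $m=O(n^k)$, $k<\frac{r\gamma-1}{2r+1-r\gamma}$ | $m=O(n^k)$ for some $k<\kappa$ |

Thus the two LRD horizons can be extended by a power of $n$, the exponent $1/3$ for finite variance cannot be raised, and the heavy-tailed SRD statement fails. As a second contribution, we show that no estimator has a guaranteed rate in the light-tailed SRD case. As a third, we find the exact trade-off between the horizon and the number of bounded covariates for least squares with light-tailed errors.

Recent work on prediction under dependence makes different assumptions. He and Yang (2026) obtain minimax calibration rates for overlapping windows under $\beta$-mixing. Zhai et al. (2026) use Wu's (2005) coupling, but impose it on the thresholded scores themselves. Neither asks what a condition on one-step densities implies for growing sums.

Our examples borrow three classical devices. Superposing components on widely separated time scales is standard in counterexamples for stationary sequences (Krengel, 1978; Herrndorf, 1983). Rare regime changes are known to imitate long memory (Diebold and Inoue, 2001). Randomizing infinitely many parameters produces one fixed distribution that defeats a given estimator (Devroye, 1983). What is new is that such components can be hidden from the predictive density, and that the horizon at which they break the p.i. can be found exactly.

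Section 2 recalls the p.i.'s. Sections 3 and 4 state the results without and with covariates. Section 5 constructs the extremal processes, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Construction of prediction intervals

The level $\alpha\in(0,1)$ and the error process are fixed as $n$ grows. The horizon $m=m_n\le n$ satisfies $m\to\infty$ and $m/n\to0$, except in Theorem 3.3.

### 2.1. Without covariates

Here $y_i=e_i$. Put

$$Y_i=\sum_{t=i-m+1}^{i}e_t .$$

Let $F_m$ be the distribution function of $Y_i$, and $\hat F_n$ the empirical distribution function of $Y_m,\dots,Y_n$. Write $Q_m$ and $\hat Q_n$ for their left-continuous inverses. The p.i. and its coverage probability are

$$I_n=[\hat Q_n(\alpha/2),\,\hat Q_n(1-\alpha/2)],\qquad \mathrm{CP}_n=\mathbb P(Y_{n+m}\in I_n).\tag{2.1}$$

An *estimator* $\check Q_n$ is any measurable function of $e_1,\dots,e_n$. It is *calibrated at level $u$* if $F_m(\check Q_n)\to u$ in probability.

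### 2.2. With covariates

Let $\hat\beta$ be the least squares estimator from the first $n$ observations, and put

$$\hat Y_i=\sum_{t=i-m+1}^i(y_t-x_t^T\hat\beta).$$

With $\bar Q_n$ the empirical quantile function of $\hat Y_m,\dots,\hat Y_n$, the p.i. is

$$\sum_{t=n+1}^{n+m}x_t^T\hat\beta+[\bar Q_n(\alpha/2),\,\bar Q_n(1-\alpha/2)].\tag{2.2}$$

## 3. Asymptotic results without covariates

### 3.1. Dependence structure

Let $(\epsilon_i)$ be i.i.d., $\mathcal F_i=(\epsilon_i,\epsilon_{i-1},\dots)$, and $e_i=G(\mathcal F_i)$ with $\mathbb Ee_0=0$. Let $\mathcal F_k'$ be $\mathcal F_k$ with $\epsilon_0$ replaced by an independent copy. For $V_i=v(\mathcal F_i)$, the functional dependence measure of Wu (2005) is

$$\delta_{k,q}(V)=\|v(\mathcal F_k)-v(\mathcal F'_k)\|_q .$$

Let $f(x\mid\mathcal F_k)$ be the conditional density of $e_{k+1}$ given $\mathcal F_k$. The measure used by KCW is

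$$\psi_{k,q}=\sup_{x\in\mathbb R}\|f(x\mid\mathcal F_k)-f(x\mid\mathcal F_k')\|_q .$$

Fix $r>1$, put $\nu=\min(r,2)$, and fix $\gamma\in(1/\nu,1]$. The tails are *light* if $r\ge2$ and *heavy* if $r<2$. The case $\gamma=1$ is SRD, and $\gamma<1$ is LRD. Put

$$\theta=\gamma-\frac1\nu\in(0,\tfrac12],\qquad H_m=m^{1-\theta},\qquad\kappa=\frac{r-1}{r+1}.\tag{3.1}$$

Up to slowly varying factors, $H_m$ is the normalization of KCW. The class $\mathcal C(r,\gamma)$ consists of the processes satisfying four conditions.

- **(DEN)** For some constant $c_0$, almost surely $\sup_x\{f(x\mid\mathcal F_0)+|f'(x\mid\mathcal F_0)|\}\le c_0$.
- **(MOM)** For light tails, $\mathbb E|e_0|^r<\infty$. For heavy tails, $\mathbb E|e_0|^q<\infty$ for all $q\in(1,r)$.
- **(DEP)** Under SRD, $\sum_k\psi_{k,q}<\infty$. Under LRD, $\psi_{k,q}=O(k^{-\gamma})$. This is required for $q=2$ with light tails, and for all $q\in(1,r)$ with heavy tails.
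- **(ND)** $\lim_{\eta\downarrow0}\limsup_{m\to\infty}\sup_x\mathbb P(|e_1+\dots+e_m-x|\le\eta H_m)=0$.

The non-degeneracy condition (ND) is our addition. It excludes, for example, over-differenced series, but does not require the sums to converge in law. All our counterexamples satisfy it. Under (ND), an estimator with $\check Q_n-Q_m(u)=o_{\mathbb P}(H_m)$ is calibrated. Failure of calibration therefore implies inconsistency in the sense of KCW.

KCW put their moment condition on $\epsilon_0$. For general $G$ this restricts nothing, since an atomless innovation can be recoded as a real variable with any continuous law without changing $\psi_{k,q}$. We therefore put it on $e_0$. After recoding, our examples satisfy both versions.

### 3.2. The critical horizon

Define *admissible* horizon sequences as follows.

- *Light-tailed (SRD or LRD):* $m=O(n^\kappa)$.
- *Heavy-tailed (LRD):* $m=O(n^k)$ for some $k<\kappa$.
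- *Heavy-tailed (SRD):* no sequence $m\to\infty$ is admissible.

**Theorem 3.1 (Critical horizon).**

*(i) If $m$ is admissible, then for every process in $\mathcal C(r,\gamma)$,*

$$\sup_x|\hat F_n(x)-F_m(x)|\to0\ \text{ in probability},\qquad \mathrm{CP}_n\to1-\alpha ,$$

*and $\hat Q_n(u)$ is calibrated at level $u$ for every $u\in(0,1)$.*

*(ii) Suppose $m$ is not admissible. Outside the heavy-tailed SRD case, some process in $\mathcal C(r,\gamma)$ has $\liminf_n\mathrm{CP}_n=0$. In the heavy-tailed SRD case, for each $\varepsilon>0$ some process in $\mathcal C(r,1)$ has $\liminf_n\mathrm{CP}_n\le\varepsilon$.*

*(iii) Suppose $m$ is not admissible and $u\in(0,1)\setminus\{1/2\}$. Every sequence of estimators fails to be calibrated at level $u$ for some process in $\mathcal C(r,\gamma)$.*

*In the heavy-tailed SRD case, the processes in (ii) and (iii) have symmetric $r$-stable marginals and $\psi_{k,q}=0$ for all $k\ge1$.*

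The critical exponent does not depend on $\gamma$. For $r=1.5$ and $\gamma=0.8$, the values in KCW's simulations, it is $1/5$, while their condition gives $1/14$.

The threshold arises because a supremum over $x$ gives little weight to changes far out in the tail of the density. Such changes can still move the conditional mean. The next result measures how much memory this permits.

**Proposition 3.2 (Hidden long memory).** *Let $r\ge2$ and $\bar e_n=n^{-1}\sum_{t=1}^ne_t$. Every process in $\mathcal C(r,\gamma)$ has $\mathbb E|\bar e_n|=o(n^{-\theta\kappa})$. For every positive sequence $b_n=o(n^{-\theta\kappa})$, some process in $\mathcal C(r,\gamma)$ has $\bar e_n\ne O_{\mathbb P}(b_n)$.*

With finite variance and SRD, the local level of the series can thus drift by nearly $n^{-1/6}$ over the sample. This moves a rolling sum by nearly $mn^{-1/6}$, which overtakes $\sqrt m$ at $m=n^{1/3}$.

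### 3.3. Rates of convergence

Within the admissible range, SRD gives consistency but no rate.

**Theorem 3.3 (No rate under SRD).** *Let $2\le m\le n$ be any horizon sequence, possibly constant. Let $u\in(0,1)\setminus\{1/2\}$ and $0<\varepsilon_n\to0$, and let $\check Q_n$ be any sequence of estimators. There is a process with Gaussian marginals and $\psi_{k,q}=0$ for all $k\ge1$, belonging to $\mathcal C(r,1)$ for every $r\ge2$, such that*

$$\frac{|\check Q_n-Q_m(u)|}{\varepsilon_n\sqrt m}\to\infty$$

*almost surely along a deterministic subsequence.*

Taking $\varepsilon_n=m/\sqrt n$ with $m^3/n\to0$ disproves the light-tailed SRD rate that KCW state for non-linear processes. Theorem 3.1(iii) disproves their heavy-tailed SRD rate.

The difficulty in passing from linear to non-linear errors is the following. The conditional density of $Y_i$ given $\mathcal F_{i-1}$ is

$$f(x-e_{i-m+1}-\dots-e_{i-1}\mid\mathcal F_{i-1}).$$

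Replacing an innovation also changes the argument of $f$, and $\psi_{k,q}$ does not control that change. Our examples do not affect the linear results of Zhou et al. (2010).

## 4. Asymptotic results in presence of covariates

Let $p=p_n\ge1$. A *regular design of dimension at most $p$* consists of deterministic vectors $x_1,\dots,x_{n+m}\in[-1,1]^d$, with $1\le d\le p$, such that

$$\Sigma=\frac1n\sum_{t=1}^nx_tx_t^T$$

has smallest eigenvalue at least $1/2$. The design may change with $n$.

**Theorem 4.1 (Horizon against dimension).** *Let $r\ge2$. If*

$$m\,p^{1/(2\theta)}=O(n^\kappa),\tag{4.1}$$

*then the coverage of (2.2) tends to $1-\alpha$ for every process in $\mathcal C(r,\gamma)$ and every sequence of regular designs of dimension at most $p$. If (4.1) fails, there are such a process and such designs for which the coverage has lower limit zero.*

Under SRD, (4.1) reads $mp=O(n^\kappa)$. With finite variance alone, the horizon and the dimension thus share a single budget of $n^{1/3}$.

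## 5. Extremal error processes

### 5.1. A slowly moving driver

For an integer $L\ge2$ put $\rho=1-1/L$. Let the $B_t$ be Bernoulli$(1/L)$ and the $W_t$ uniform on $\{w:\rho<|w|\le1\}$, all independent. Define

$$Z_t=(1-B_t)\rho Z_{t-1}+B_tW_t .\tag{5.1}$$

That is, $Z_t=\rho^{t-s}W_s$, where $s\le t$ is the last time with $B_s=1$.

Since $\mathbb P(t-s=k)=\rho^k-\rho^{k+1}$, the variable $Z_t$ is exactly uniform on $[-1,1]$. Replacing $(B_0,W_0)$ changes $Z_k$ only if $B_0$ or its copy equals one and $B_1=\dots=B_k=0$. Hence

$$\delta_{k,q}(Z)\le2(2\rho^k/L)^{1/q}.\tag{5.2}$$

Each example uses sample sizes $n_1<n_2<\cdots$, independent drivers $Z^{(j)}$ with parameters $L_j\ge n_j$, and amplitudes $\tau=(\tau_j)\in[1/2,1]^{\mathbb N}$. The event

$$E_j=\{B^{(j)}_1=\dots=B^{(j)}_{2n_j}=0\}$$

has probability at least $1-2n_j/L_j$. On it, $Z_t^{(j)}=\rho_j^tZ_0^{(j)}$ for $0\le t\le2n_j$.

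We also use i.i.d. uniform variables $U_t$ on $[0,1]$ and i.i.d. symmetric $\nu$-stable variables $\xi_t$, independent of each other and of the drivers. The $\xi_t$ are standard normal if $\nu=2$. Their density $\varphi$ is positive, and it is bounded together with its derivatives. The innovation $\epsilon_t$ collects $\xi_t$, $U_t$ and all the pairs $(B_t^{(j)},W_t^{(j)})$.

In every example, $e_t$ is a fixed function of $(\xi_s)_{s\le t}$, $U_t$ and $(\tau_jZ^{(j)}_{t-1})_{j\ge1}$. A sample of size $n_j$ then carries little information about $\tau_j$.

**Lemma 5.1.** *Draw the $\tau_l$ independently and uniformly from $[1/2,1]$, independently of the innovations. If $I$ is an interval of length at most $h$, computed from $e_1,\dots,e_{n_j}$ and $(\tau_l)_{l\ne j}$, then*

$$\mathbb P(\tau_j\in I)\le4h+2n_j/L_j .$$

*In particular, if $\limsup_j2n_j/L_j<1$, no statistics $\hat\tau_j(e_1,\dots,e_{n_j})$ satisfy $\hat\tau_j-\tau_j\to0$ in probability for every fixed $\tau$.*

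### 5.2. Rare spikes

Let $a_l=(l+1)^{-\gamma}$ under LRD and $a_l=\mathbf 1\{l=0\}$ under SRD. Put

$$e_t=\sum_{l\ge0}a_l\xi_{t-l}+J_t .\tag{5.3}$$

The spike $J_t$ is generated from $U_t$ by inversion. Its conditional law given $\mathcal F_{t-1}$ has mass $1-\sum_j\pi_j$ at zero and absolutely continuous part

$$\sum_{j\ge1}\frac{\pi_j}{2T_j}\bigl(1+\tau_jZ^{(j)}_{t-1}\operatorname{sgn}x\bigr)\mathbf 1\{|x|\le T_j\}.$$

Thus the $j$th driver tilts the direction of spikes of size about $T_j$. With $A_j=\pi_jT_j/2$,

$$\mathbb E(J_t\mid\mathcal F_{t-1})=\sum_jA_j\tau_jZ_{t-1}^{(j)} .$$

The driver moves the mean by about $\pi_jT_j$, but moves the density by only about $\pi_j/T_j$.

**Lemma 5.2.** *Exclude the heavy-tailed SRD case, and let $b_n>0$. For light tails assume $\liminf_nb_nn^{\theta\kappa}=0$. For heavy tails assume $\liminf_nb_nn^{\theta k}=0$ for every $k<\kappa$. There are $n_j$, $L_j=jn_j$, $T_j$, $\pi_j$ and $C_j\ge1$, none depending on $\tau$, such that for every $\tau$ the process (5.3) belongs to $\mathcal C(r,\gamma)$ and*

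$$C_jb_{n_j}\le\frac{A_j}{j^2},\qquad \mathbb E\Bigl|\sum_{t=1}^{\ell}\bigl(e_t-A_j\tau_jZ^{(j)}_{t-1}\bigr)\Bigr|\le C_jH_\ell\quad(1\le\ell\le n_j).\tag{5.4}$$

*Under LRD, moreover, $k^\gamma\psi_{k,q}$ has a finite positive limit for each $q$ in (DEP).*

The last assertion shows that these examples also meet KCW's form of LRD, which requires regular variation.

### 5.3. Hidden signs

For $0<a<1$ put

$$e_t=\sigma_t\xi_t+a\xi_{t-1},\qquad \sigma_t=2\cdot\mathbf 1\{U_t\le P_t\}-1,\tag{5.5}$$

where $P_t\in[0,1]$ is a function of $|\xi_t|$ and $(\tau_jZ^{(j)}_{t-1})_j$. Given $\mathcal F_{t-1}$, $U_t$ and $|\xi_t|$, the sign of $\xi_t$ is fair. Therefore

$$f(x\mid\mathcal F_k)=\varphi(x-a\xi_k),\tag{5.6}$$

exactly as for a moving average of order one. The marginal law is stable, (DEN) and (MOM) hold, and $\psi_{k,q}=0$ for $k\ge1$. Yet

$$Y_i=\sum_{t=i-m+1}^i(\sigma_t+a)\xi_t+a(\xi_{i-m}-\xi_i).\tag{5.7}$$

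So the drivers control the scale of the sums, although they are absent from the predictive density.

## 6. Discussion

We have found the horizons that predictive dependence supports in each of the four cases. For light tails, the proof also shows how to remove the restriction. If the functional dependence measure of the conditional mean $\mathbb E(e_t\mid\mathcal F_{t-1})$ has the decay in (DEP), no truncation is needed, and Theorem 3.1(i) holds for all $m=o(n)$. This covers linear processes whose coefficients have that decay.

The negative results hold along subsequences of sample sizes, which is what is needed to refute a limit theorem. Theorem 3.1(iii) concerns the stationary quantiles, and does not rule out intervals that track the recent level of the series. We have neither proved nor disproved the two LRD rates of KCW. Theorem 4.1 covers least squares, including least squares on a known sparse support. The exact trade-off for the LASSO remains open.

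## References

Bai, S. and M. S. Taqqu (2017). On the validity of resampling methods under long memory. *Ann. Statist. 45*, 2365–2399.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete 62*, 475–483.

Diebold, F. X. and A. Inoue (2001). Long memory and regime switching. *J. Econometrics 105*, 131–159.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc. 51*, 898–902.

He, S. and Y. Yang (2026). Conformal prediction for multi-step forecasting: conditional coverage and sharp score calibration rates. arXiv:2611.12004.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab. 11*, 809–813.

Karmakar, S., M. Chudý, and W. B. Wu. Prediction intervals in high-dimensional regression. Manuscript.

Karmakar, S., M. Chudý, and W. B. Wu (2022). Long-term prediction intervals with many covariates. *J. Time Series Anal. 43*. Theorem numbers refer to arXiv:2012.08223.

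Krengel, U. (1978). On the speed of convergence in the ergodic theorem. *Monatsh. Math. 86*, 3–6.

Politis, D. N. and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist. 22*, 2031–2050.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist. 36*, 299–303.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA 102*, 14150–14154.

Zhai, P. S., M. Cheng, and W. B. Wu (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

Zhang, T., H.-C. Ho, M. Wendler, and W. B. Wu (2013). Block sampling under strong dependence. *Stochastic Process. Appl. 123*, 2323–2339.

Zhou, Z., Z. Xu, and W. B. Wu (2010). Long-term prediction intervals of time series. *IEEE Trans. Inform. Theory 56*, 1436–1446.

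## Appendix A - Proofs

We use two classical inequalities.

- **von Bahr and Esseen (1965).** For martingale differences $d_i$ and $1<q\le2$, $\|\sum_i d_i\|_q^q\le2\sum_i\|d_i\|_q^q$.
- **Erdős (1945).** Consider a finite sum of real numbers with independent fair signs. If $k$ of the numbers exceed $h$ in absolute value, the sum lies in a given closed interval of length $2h$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$.

Constants $C$ may depend on the process, but not on $n$, $j$ or the truncation parameters.

### A.1. Upper bounds

For a causal stationary sequence $V$, put

$$[V]_q=\sum_{k\ge0}\delta_{k,q}(V)\ \text{ if }\gamma=1,\qquad [V]_q=\sup_{k\ge0}(k+1)^\gamma\delta_{k,q}(V)\ \text{ if }\gamma<1 .$$

**Lemma A.1.** *Let $1<q\le2$, $q\gamma>1$ and $V_0\in L^q$. Suppose $|\Lambda(v)-\Lambda(v')|\le\sum_{t=1}^nw_t|v_t-v_t'|$, where $w_t\ge0$ and $\sum_tw_t^q\le n$. Then $X=\Lambda(V_1,\dots,V_n)$ satisfies*

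$$\|X-\mathbb EX\|_q\le C[V]_q\,n^{1+1/q-\gamma}.$$

*Proof.* Let $X^{(l)}$ be $X$ with $\epsilon_l$ replaced by an independent copy. Then $X-\mathbb EX$ is the sum over $l\le n$ of the martingale differences

$$\mathbb E(X\mid\mathcal F_l)-\mathbb E(X\mid\mathcal F_{l-1})=\mathbb E(X-X^{(l)}\mid\mathcal F_l).$$

Write $\delta_k=\delta_{k,q}(V)$, with $\delta_k=0$ for $k<0$. The von Bahr–Esseen inequality gives

$$\|X-\mathbb EX\|_q^q\le2\sum_{l\le n}\Bigl(\sum_{t=1}^nw_t\delta_{t-l}\Bigr)^q .$$

If $\gamma=1$, Young's convolution inequality bounds the sum over $l$ by $n[V]_q^q$.

If $\gamma<1$, it bounds the part with $l>-n$ by $n(\sum_{k<2n}\delta_k)^q\le C[V]_q^qn^{1+q(1-\gamma)}$. For $l\le-n$ the inner sum is at most $[V]_q\,n|l|^{-\gamma}$, because $\sum_tw_t\le n$. Since $q\gamma>1$, these terms contribute the same order. $\square$

Define

$$\mu_t=\mathbb E(e_t\mid\mathcal F_{t-1}),\qquad D_t=e_t-\mu_t,\qquad\mu_t^T=\int_{-T}^Txf(x\mid\mathcal F_{t-1})\,dx .$$

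We have $\delta_{0,q}(\mu^T)=0$, and Minkowski's integral inequality gives $\delta_{k,q}(\mu^T)\le T^2\psi_{k-1,q}$ for $k\ge1$. Hence

$$[\mu^T]_q\le CT^2,\qquad\mathbb E|\mu_t-\mu_t^T|\le R(T):=\mathbb E|e_0|\mathbf 1\{|e_0|>T\}.\tag{A.1}$$

For light tails, $R(T)=o(T^{1-r})$. Take $T=\varepsilon n^{\theta/(r+1)}$, and let first $n\to\infty$ and then $\varepsilon\downarrow0$. This shows that

$$\Delta_n:=\inf_{T>0}\{R(T)+T^2n^{-\theta}\}=o(n^{-\theta\kappa}).\tag{A.2}$$

**Proof of Theorem 3.1(i).** Put $N=n-m+1$ and fix $\eta>0$. Let $g$ have Lipschitz constant $1/(\eta H_m)$. The average of $g$ over the $N$ rolling sums has Lipschitz constant at most $m^\theta/(\eta N)$ in each observation. Replacing $e$ by a causal sequence $V$ and applying Lemma A.1 gives

$$\mathbb E\Bigl|\frac1N\sum_{i=m}^ng(Y_i)-\mathbb Eg(Y_m)\Bigr|\le\frac C\eta\Bigl\{\frac1{H_m}\mathbb E\Bigl|\sum_{t=1}^m(e_t-V_t)\Bigr|+[V]_q\,m^\theta n^{1/q-\gamma}\Bigr\}.\tag{A.3}$$

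We show that the left side tends to zero uniformly in $g$.

*Light tails.* Take $q=2$ and $V=D^K+\mu^T$, where $D_t^K=\mathbb E(D_t\mid\epsilon_t,\dots,\epsilon_{t-K})$. Independence of the innovations gives

$$\mathbb E(D_t^K\mid\mathcal F_{t-1})=\mathbb E(D_t\mid\epsilon_{t-1},\dots,\epsilon_{t-K})=0 .$$

So the $D_t-D_t^K$ are martingale differences. Also $[D^K]_2\le C(K+1)$ and $H_m\ge\sqrt m$. After optimizing over $T$, the bound in (A.3) is at most

$$\frac C\eta\bigl\{\|D_0-D_0^K\|_2+(K+1)(m/n)^\theta+m^\theta\Delta_n\bigr\}.$$

The last two terms vanish as $n\to\infty$, by (A.2) and $m=O(n^\kappa)$. The first vanishes as $K\to\infty$.

*Heavy tails, LRD.* Let $m=O(n^k)$ with $k<\kappa$. Since $1-\theta>1/r$, we can choose $q<r$ so close to $r$ that

$$\frac1q<\min(\gamma,1-\theta),\qquad k\theta<\Bigl(\gamma-\frac1q\Bigr)\frac{q-1}{q+1}.$$

Take $V=\mu^T$ with $T=n^{(\gamma-1/q)/(q+1)}$. We have $\|\sum_{t=1}^mD_t\|_q\le Cm^{1/q}=o(H_m)$ and $R(T)\le CT^{1-q}$. The braces in (A.3) are therefore at most

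$$o(1)+Cm^\theta n^{-(\gamma-1/q)(q-1)/(q+1)}=o(1).$$

*Conclusion.* Bound $\mathbf 1\{\cdot\le x\}$ above and below by piecewise linear functions with ramps of width $\eta H_m$. Letting $n\to\infty$ and then $\eta\downarrow0$, condition (ND) gives

$$\sup_x\mathbb E|\hat F_n(x)-F_m(x)|\to0 .$$

By (DEN), $F_m$ is continuous. For each integer $M\ge2$, monotonicity gives

$$\sup_x|\hat F_n(x)-F_m(x)|\le\frac1M+\max_{1\le l<M}\Bigl|\hat F_n\bigl(Q_m(l/M)\bigr)-\frac lM\Bigr| .$$

So the supremum tends to zero in probability. It bounds $|F_m(\hat Q_n(u))-u|$, which proves calibration. Finally, $F_m(Y_{n+m})$ is uniform on $[0,1]$, so calibration of both endpoints gives $\mathrm{CP}_n\to1-\alpha$. $\square$

**Proof of the upper bounds in Proposition 3.2 and Theorem 4.1.** Let $\sum_{t=1}^nw_t^2\le n$. Split $e_t$ into $D_t$, $\mu_t^T-\mathbb E\mu_t^T$ and a remainder. Since $\mathbb E\mu_t=0$, the remainder has $L^1$ norm at most $2R(T)$. Orthogonality of the $D_t$, Lemma A.1, (A.1) and (A.2) give, uniformly in the weights,

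$$\mathbb E\Bigl|\frac1n\sum_{t=1}^nw_te_t\Bigr|\le C(n^{-1/2}+\Delta_n)=o(n^{-\theta\kappa}).\tag{A.4}$$

Taking $w_t=1$ proves the first part of Proposition 3.2.

For $x\in[-1,1]^d$ we have $x^T(\hat\beta-\beta)=n^{-1}\sum_t(x^T\Sigma^{-1}x_t)e_t$. These weights have mean square $x^T\Sigma^{-1}x\le2p$. By (A.4) and (4.1),

$$\max_{m\le i\le n+m}\mathbb E|\hat Y_i-Y_i|=o\bigl(m\sqrt p\,n^{-\theta\kappa}\bigr)=o(H_m).$$

So the left side of (A.3) still tends to zero when each $g(Y_i)$ in the average is replaced by $g(\hat Y_i)$. The preceding proof then gives $F_m(\bar Q_n(u))\to u$ in probability. By (ND), $F_m(\hat Y_{n+m})-F_m(Y_{n+m})\to0$ in probability. Hence the coverage tends to $1-\alpha$. $\square$

### A.2. Lower bounds from rare spikes

**Proof of Lemma 5.1.** On $E_j$, the interval $I$ agrees with a function of $X=\tau_jZ_0^{(j)}$ and of variables independent of $(\tau_j,X)$. The joint density of $(\tau_j,X)$ at $(s,x)$ is $s^{-1}\mathbf 1\{|x|\le s\}\le2$, for $s\in[1/2,1]$. Integrating over $s\in I$ and $|x|\le1$ gives $\mathbb P(\{\tau_j\in I\}\cap E_j)\le4h$. Adding $\mathbb P(E_j^c)$ proves the bound.

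If $\hat\tau_j-\tau_j\to0$ in probability for every $\tau$, dominated convergence gives the same for random $\tau$. This contradicts the bound for small $h$. $\square$

**Proof of Lemma 5.2.** *Linear part.* A sum of $\ell$ consecutive values of the linear part of (5.3) has the law of $s_\ell\xi_0$, where

$$s_\ell^\nu=\sum_l\Bigl(\sum_{t=1}^\ell a_{t-l}\Bigr)^\nu\asymp H_\ell^\nu ,$$

with $a_k=0$ for $k<0$. This is immediate under SRD. Under LRD, the upper bound is the computation in Lemma A.1, and the terms with $-\ell<l\le0$ give the lower bound. The linear part is independent of $(J_t)$, so (ND) holds. Its sums have $L^1$ norm at most $C'H_\ell$, where $C'$ depends only on $r$ and $\gamma$.

*Parameters.* Put $q_0=1/(1-\theta)\in(1,2]$. For light tails let $r_j=r$. For heavy tails we have $q_0<r$, and we choose $r_j\in[q_0,r)$ increasing to $r$. Put $\kappa_j=(r_j-1)/(r_j+1)$ and

$$L_j=jn_j,\qquad T_j=L_j^{\theta/(r_j+1)},\qquad\pi_j=2^{-j}T_j^{-r_j},\qquad C_j=C'+5+\sum_{l<j}L_l .$$

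Then $\sum_j\pi_j\le1$, and

$$A_j=2^{-j-1}L_j^{-\theta\kappa_j},\qquad\pi_j/T_j=2^{-j}L_j^{-\theta}.\tag{A.5}$$

Starting from $n_0=1$, choose $n_j>n_{j-1}$ such that $n_{j-1}A_j\le2^{-j}$ and $j^2C_jb_{n_j}\le A_j$. This is possible because $C_j$ is already determined and $\liminf_nb_nn^{\theta\kappa_j}=0$.

*Moments and density.* The process has mean zero, and

$$\mathbb E|J_0|^q\le\sum_j2^{-j}T_j^{q-r_j}.$$

This proves (MOM), and also $\|J_0\|_{q_0}\le1$. Write

$$f(x\mid\mathcal F_k)=h_k(x-S_k),\qquad S_k=\sum_{l\ge1}a_l\xi_{k+1-l},$$

where $h_k$ is the convolution of $\varphi$ with the conditional law of $J_{k+1}$. The function $h_k$ and its derivatives obey the same uniform bounds as $\varphi$ and its derivatives. This gives (DEN).

*Dependence.* Let $q$ be as in (DEP), so that $q\le\nu$. Mark coupled versions by a star. Convolution with $\varphi$ does not increase the supremum norm. By (5.2), (A.5) and $\theta+1/q\ge\gamma$,

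$$\Bigl\|\sup_x|h_k(x)-h_k^*(x)|\Bigr\|_q\le\sum_j\frac{\pi_j}{2T_j}\delta_{k,q}(Z^{(j)})\le2\sum_j2^{-j}L_j^{-\gamma}e^{-k/(2L_j)}=:\omega_k .$$

Hence $\psi_{k,q}\le Ca_{k+1}+\omega_k$. If $\gamma=1$, then $\sum_k\omega_k\le6$. If $\gamma<1$, then $k^\gamma\omega_k\to0$ by dominated convergence, because $z^\gamma e^{-z/2}$ is bounded. This proves (DEP).

For the last assertion of the lemma, let $S_k^\circ=S_k-a_{k+1}\xi_0$. The bounds on $h_k'$ and $h_k''$, with dominated convergence, give

$$h_k(x-S_k)-h_k(x-S_k^*)=-a_{k+1}(\xi_0-\xi_0^*)h_k'(x-S_k^\circ)+o(a_{k+1})$$

in $L^q$, uniformly in $x$. The two random factors on the right are independent. Moreover $\|h_k'(x-S_k^\circ)-f'(x\mid\mathcal F_k)\|_q\le Ca_{k+1}$. Thus

$$k^\gamma\psi_{k,q}\to\|\xi_0-\xi_0^*\|_q\,\sup_x\|f'(x\mid\mathcal F_0)\|_q>0 .$$

*Approximation.* The sum in (5.4) has four parts, which we bound in $L^1$.

- The linear part contributes at most $C'H_\ell$.
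- The martingale differences $J_t-\mathbb E(J_t\mid\mathcal F_{t-1})$ contribute at most $2(2\ell)^{1/q_0}\le4H_\ell$.
- A driver with index $l<j$ has autocovariance $\rho_l^{2k}/3$ at lag $k$. It contributes at most $\sqrt{\ell L_l}\le L_lH_\ell$.
- The drivers with $l>j$ together contribute at most $n_j\sum_{l>j}A_l\le1$.

The total is at most $C_jH_\ell$. $\square$

From now on $n=n_j$, $m=m_{n_j}$ and $j\to\infty$. We write $Z$ and $\rho$ for $Z^{(j)}$ and $\rho_j$.

Call $i\in\{m,\dots,n\}$ *early* if $i\le(1-\alpha/8)n$. The fraction of early indices tends to $1-\alpha/8$. Since $\rho^n\ge\rho^{L_j}\ge1/4$,

$$\rho^i-\rho^n\ge\frac{(n-i)\rho^n}{L_j}\ge\frac{\alpha n}{32L_j}\qquad\text{for early }i.\tag{A.6}$$

We will also use the following fact: if more than a fraction $1-\alpha/2$ of $Y_m,\dots,Y_n$ lie strictly on one side of $Y_{n+m}$, then $Y_{n+m}\notin I_n$.

**Proof of Theorem 3.1(ii) and (iii), except for heavy-tailed SRD.** Since $m$ is not admissible, Lemma 5.2 applies with $b_n=m_n^{-\theta}$. By (5.4) and stationarity,

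$$\frac{Y_i}{mA_j\tau_j}=\bar Z_i+\zeta_i,\qquad\bar Z_i=\frac1m\sum_{t=i-m}^{i-1}Z_t,\qquad\mathbb E|\zeta_i|\le\frac2{j^2}.\tag{A.7}$$

Also $\mathbb P(E_j)\to1$. Put $w=\alpha|Z_0|/(64j)$. On $E_j$, (A.6) gives

$$\operatorname{sgn}(Z_0)\,(\bar Z_i-\bar Z_{n+m})\ge2w\qquad\text{for early }i .$$

Both $|\zeta_{n+m}|$ and the average of $|\zeta_m|,\dots,|\zeta_n|$ are $O_{\mathbb P}(j^{-2})$, whereas $1/w=O_{\mathbb P}(j)$. So, with probability tending to one, $|\zeta_{n+m}|<w$ and at most a fraction $\alpha/8$ of the indices have $|\zeta_i|\ge w$. For every remaining early index, $Y_i-Y_{n+m}$ has the sign of $Z_0$. These indices form a fraction at least $1-\alpha/4-o(1)$. Hence $\mathrm{CP}_{n_j}\to0$, which proves (ii).

By (A.7), $Y_m/(mA_j\tau_j)=Z_0+o_{\mathbb P}(1)$. Its distribution function therefore converges uniformly to that of the uniform law on $[-1,1]$. If $\check Q_n$ were calibrated at level $u$ for every $\tau$, then

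$$\hat\tau_j=\frac{\check Q_n}{(2u-1)mA_j}$$

would satisfy $\hat\tau_j-\tau_j\to0$ in probability for every $\tau$. This contradicts Lemma 5.1 and proves (iii). $\square$

**Proof of the lower bound in Proposition 3.2.** Apply Lemma 5.2 to the sequence $\max(b_n,n^{-\theta})$. On $E_j$ we have $|Z_t-Z_0|\le1/j$ for $0\le t\le n$. So (5.4) gives $\bar e_n/A_j=\tau_jZ_0+o_{\mathbb P}(1)$, while $A_j\ge j^2b_n$. $\square$

**Proof of the lower bound in Theorem 4.1.** If $m\ne O(n^\kappa)$, take the design $x_t=1$. The fitted intercept cancels from (2.2), so the coverage is $\mathrm{CP}_n$ and Theorem 3.1(ii) applies.

Suppose then that $m=O(n^\kappa)$ and (4.1) fails. For each $n$, let $d$ be the largest power of $4$ not exceeding $\min\{p,(n/m)^{2\theta}\}$. Put $b_n=m^{-\theta}d^{-1/2}$. Then

$$n^{-\theta}\le b_n\le2\max\{m^{-\theta}p^{-1/2},\,n^{-\theta}\},$$

so Lemma 5.2 applies. Along $n_j$, (5.4) and (A.5) give $b_nn^{\theta\kappa}\to0$. Since $m=O(n^\kappa)$, this forces $d\to\infty$.

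Let $\mathbf M$ be the $d\times d$ Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. It is symmetric with entries $\pm1$, and

$$\mathbf M^2=dI,\qquad\mathbf M\mathbf 1=\sqrt d\,\mathbf 1 .$$

Split $\{1,\dots,n\}$ into $d$ consecutive blocks whose lengths differ by at most one, with the longer blocks first. Each length is at least $m$ and at least $n/(2d)$. On the $k$th block let $x_t^T$ be the $k$th row of $\mathbf M$. For $t>n$ let $x_t=\mathbf 1$. This design is regular.

Let $\bar e_{(k)}$ be the mean error in block $k$. Least squares gives $\mathbf M(\hat\beta-\beta)=(\bar e_{(k)})_{k\le d}$, so

$$\mathbf 1^T(\hat\beta-\beta)=d^{-1/2}\sum_{k=1}^d\bar e_{(k)} .$$

The sum on the right gives the $e_t$ positive weights with total $d$. The weights are at most $2d/n$ and are constant on each of two consecutive stretches. By (5.4), replacing $e_t$ with $A_j\tau_jZ_{t-1}$ changes the sum by at most $4dC_jn^{-\theta}\le4dA_j/j^2$ in $L^1$. Hence

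$$\mathbf 1^T(\hat\beta-\beta)=\sqrt d\,A_j\{\tau_jZ_0+o_{\mathbb P}(1)\}.$$

On the other hand, (5.4) bounds both $\mathbb E|Y_i|/m$ and $\mathbb E|\bar e_{(k)}|$ by

$$A_j+C_jm^{-\theta}\le A_j(1+\sqrt d/j^2)=o(\sqrt d\,A_j).$$

So $\max_{m\le i\le n}\mathbb E|\hat Y_i|=o(m\sqrt d\,A_j)$. By Markov's inequality, both empirical quantiles in (2.2) are $o_{\mathbb P}(m\sqrt d\,A_j)$. But

$$\hat Y_{n+m}=Y_{n+m}-m\mathbf 1^T(\hat\beta-\beta)=-m\sqrt d\,A_j\{\tau_jZ_0+o_{\mathbb P}(1)\}.$$

The coverage therefore tends to zero along $n_j$. $\square$

### A.3. Lower bounds from hidden signs

The laws of the sums below are symmetric, so it suffices to treat $u>1/2$.

**Proof of Theorem 3.3.** Choose increasing $n_j$ with $j\varepsilon_{n_j}\le4^{-j}$, and put $L_j=2^jn_j$. In (5.5) take standard normal $\xi_t$, $a=1/2$, and

$$P_t=\sum_j2^{-j}\tau_j|Z^{(j)}_{t-1}| .$$

The signs are then independent of $(\xi_t)$. Given the signs, $Y_m/\sqrt m$ is centered normal with variance

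$$V=\frac1m\Bigl\{\frac54+\sum_{t=1}^{m-1}\bigl(\sigma_t+\tfrac12\bigr)^2\Bigr\}\in\Bigl[\frac14,\frac94\Bigr].$$

So $Y_m/\sqrt m$ has density at most one, which proves (ND). The other conditions follow from (5.6).

Let $\Phi$ be the standard normal distribution function and $z_u=\Phi^{-1}(u)$. Then $Q_m(u)/\sqrt m\in[z_u/2,3z_u/2]$. For $x$ in this interval and $v\in[1/4,9/4]$, we have $-\partial_v\Phi(x/\sqrt v)\ge c_u>0$.

Increase $\tau_j$ by $h$, keeping the innovations fixed. No $\sigma_t$ decreases. Each changes from $-1$ to $1$ with probability $2^{-j}h/2$, and such a change raises $(\sigma_t+1/2)^2$ by $2$. Thus $V$ does not decrease, and since $m\ge2$, its mean rises by at least $2^{-j-1}h$. The distribution function at the old quantile therefore falls by at least $c_u2^{-j-1}h$. By the density bound, $Q_m(u)/\sqrt m$ rises by at least the same amount.

Consequently, given the sample and $(\tau_l)_{l\ne j}$, the values of $\tau_j$ for which

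$$|\check Q_n-Q_m(u)|\le4^{-j}\sqrt m$$

form an interval of length $O(2^{-j})$. For random $\tau$, Lemma 5.1 shows that this event has probability $O(2^{-j})$. By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed $\tau$ for which it almost surely occurs only finitely often. Since $4^{-j}\ge j\varepsilon_{n_j}$, the theorem follows. $\square$

**Proof of Theorem 3.1(ii) and (iii) for heavy-tailed SRD.** Here $\xi_t$ is symmetric $r$-stable and $H_m=m^{1/r}$.

*Construction.* Fix $\varepsilon\in(0,1)$ and an integer $\Gamma\ge8/\varepsilon$. Choose $M>1$, and then $\lambda>0$, such that

$$\mathbb P(|\xi_0|<1/M)\le\frac\varepsilon4,\qquad\mathbb P(|\xi_0|>M)\le\frac{\alpha\varepsilon}{32},\qquad\exp\Bigl(\frac{\lambda\alpha\varepsilon}{256\,\Gamma}\Bigr)>M^2.\tag{A.8}$$

Define $a$ by $(1-a)/(1+a)=e^{-\lambda}$. For $|z|\le1$ define $\varpi(z)\in[0,1]$ by

$$\varpi(z)(1+a)^r+\{1-\varpi(z)\}(1-a)^r=(1+a)^re^{-\lambda r|z|}.$$

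Put $t_0=0$. Recursively choose $n_j>n_{j-1}$ such that $m=m_{n_j}$ satisfies $m^{1/r}\ge jt_{j-1}$. Put $t_j=jm^{1/r}$ and $L_j=\Gamma n_j$. In (5.5) let

$$P_t=\varpi(\tau_jZ_{t-1}^{(j)})\quad\text{when }t_{j-1}\le|\xi_t|<t_j .$$

Thus each range of innovation sizes has its own driver.

*Membership in the class.* By (5.6), only (ND) needs proof. Let $m$ be arbitrary, and condition on the drivers, the $U_t$ and the $|\xi_t|$. Then $Y_m$ is a sum with independent fair signs. For $1\le t\le m$, its $t$th term has absolute value at least $(1-a)|\xi_t|$.

The number of these $t$ with $(1-a)|\xi_t|>\eta m^{1/r}$ is asymptotically Poisson with mean $c\eta^{-r}$, for some $c>0$. This mean diverges as $\eta\downarrow0$, so Erdős's inequality gives (ND).

*Local scale.* Return to $n=n_j$. Put $\tilde\sigma_t=2\cdot\mathbf 1\{U_t\le\varpi(\tau_jZ_{t-1})\}-1$. These signs are independent of $(\xi_t)$, and $\tilde\sigma_t=\sigma_t$ when $t_{j-1}\le|\xi_t|<t_j$.

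A window of length $m$ contains some $|\xi_t|\ge t_j$ with probability $O(j^{-r})$. The terms $(\sigma_t-\tilde\sigma_t)\xi_t\mathbf 1\{|\xi_t|<t_{j-1}\}$ are martingale differences. Their sum over a window has variance at most

$$Cm\,t_{j-1}^{2-r}\le Cj^{r-2}H_m^2 .$$

By (5.7) and stability,

$$Y_i=\sum_{t=i-m+1}^i(\tilde\sigma_t+a)\xi_t+o_{\mathbb P}(H_m)=\Bigl(\sum_{t=i-m+1}^i|\tilde\sigma_t+a|^r\Bigr)^{1/r}\chi_i+o_{\mathbb P}(H_m),$$

where $\chi_i$ has the law of $\xi_0$ and is independent of $(Z,\tilde\sigma)$.

Given $Z$, the variables $|\tilde\sigma_t+a|^r$ are independent and bounded, with means $(1+a)^re^{-\lambda r\tau_j|Z_{t-1}|}$. With probability at least $1-m/L_j$, the driver moves by at most $m/L_j$ within the window. Since $m/L_j\to0$, Chebyshev's inequality yields

$$Y_i=(1+a)H_m\,e^{-\lambda\tau_j|Z_{i-m}|}X_i,\qquad X_i=\chi_i+o_{\mathbb P}(1).\tag{A.9}$$

By stationarity, the law of $X_i$ does not depend on $i$.

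*Coverage.* By (A.8), Markov's inequality and the choice of $\Gamma$, each of the following fails with probability at most $\varepsilon/4+o(1)$:

- $E_j$ occurs;
- $|Z_0|\ge\varepsilon/4$;
- $|X_{n+m}|\ge1/M$;
- at most a fraction $\alpha/8$ of $X_m,\dots,X_n$ exceed $M$ in absolute value.

Suppose all four hold. For early $i$, (A.6) gives

$$\tau_j(|Z_{i-m}|-|Z_n|)\ge\frac{\alpha\varepsilon}{256\,\Gamma}.$$

By (A.8) and (A.9), every early $i$ with $|X_i|\le M$ has $|Y_i|<|Y_{n+m}|$. These indices form a fraction at least $1-\alpha/4-o(1)$, so $Y_{n+m}\notin I_n$ for large $j$. Hence $\limsup_j\mathrm{CP}_{n_j}\le\varepsilon$, which proves (ii).

*Arbitrary estimators.* For $s\in[1/2,1]$, let $\Psi_s$ be the distribution function of $e^{-\lambda s|Z_0|}\xi_0$. These laws do not depend on $j$ and have uniformly bounded densities. So (A.9) gives

$$\sup_x\bigl|F_m\bigl((1+a)H_mx\bigr)-\Psi_{\tau_j}(x)\bigr|\to0 .$$

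The function $\Psi_s(x)$ is jointly continuous and strictly increasing in $x$. For $x>0$ it is also strictly increasing in $s$. Its $u$-quantile $x(s)$ is therefore continuous and strictly decreasing on $[1/2,1]$.

If $\check Q_n$ were calibrated at level $u$ for every $\tau$, compactness of $[1/2,1]$ would give

$$\frac{\check Q_n}{(1+a)H_m}-x(\tau_j)\to0\quad\text{in probability}.$$

Project the ratio onto $[x(1),x(1/2)]$ and apply $x^{-1}$. This gives statistics with $\hat\tau_j-\tau_j\to0$ in probability for every $\tau$. Since $2n_j/L_j=2/\Gamma<1$, Lemma 5.1 is contradicted, which proves (iii). $\square$
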